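# Filling the Holes of a Scatterplot by Transport: Consistency, Rates and Lower Confidence Bounds for Borgonovo's δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ersatz discrepancy scores a model input by the share of empty cells in a grid laid over its scatterplot against the output. The adjusted version of Lo Piano et al. (2026) fills isolated holes by a vote among neighbouring cells. Its limit only approximates Borgonovo's $\delta$, and equals $0.047$ under independence. We replace the vote by transport: each of the $N$ points may move at most $r$ cells, and the points are placed so as to leave as few holes as possible. The radius $r$ is of the order of a power of $\log N$ that depends on the design, not on the model. We treat simple random sampling, Latin hypercubes and Owen-scrambled base-2 nets such as Sobol' points. For every measurable model the statistic converges to $\delta$, and under independence it is exactly zero with probability tending to one. Up to logarithmic factors, its error is at most $N^{-1/2}$ when the model and the input densities are globally subanalytic, even if the copula is singular. It is at most $N^{-\beta/(2\beta+2)}$, again up to logarithms, for a $\beta$-Hölder copula density, for all $\beta>0$ at once. Under simple random sampling these two exponents are optimal among estimators based on the scatterplot, and the statistic gives a finite-sample lower confidence bound for $\delta$ with no assumption on the model. For that design and a fixed radius, its large-sample mean under independence is $\exp\{-\Theta(r^{4/3})\}$.

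## 1. Introduction

Global sensitivity analysis asks which uncertain inputs of a model matter for its output. The moment-independent measure $\delta$ of Borgonovo (2007) answers with the total-variation distance between the joint law of an input and the output and the product of their laws. It needs no moments and is invariant under strictly monotonic transformations of the output.

Estimating $\delta$ from a given sample is delicate. Plischke et al. (2013) partition the input range, smooth the conditional densities and then correct a positive bias. Plischke and Borgonovo (2019) smooth the empirical copula with Bernstein polynomials and prove consistency for smooth copulas. Both methods need a choice of resolution. Moreover, the copula of a deterministic model is often not smooth: its density can jump or blow up along curves, and it can have a singular part.

Puy et al. (2024) proposed to read sensitivity from the holes of a scatterplot, on a grid with about one point per cell. Lo Piano et al. (2026) rank-transformed the output and filled each empty cell that has enough occupied neighbours. Under simple random sampling (SRS) and a regularity condition, they proved that this adjusted ersatz converges to a number between $\delta-0.141$ and $\delta+0.048$. The uncovered-area coefficient of Yang et al. (2025) is closely related to the unfilled statistic.

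Three difficulties remain. The limit is not $\delta$. The positive value under independence causes false detections. Finally, the theory does not cover the Sobol' designs used in the benchmarks, where the value under independence depends on the model.

We show that all three disappear if a hole may be filled only by moving a point into it. The paper makes four contributions.

i) We define the transport ersatz by a maximum-flow problem on the original grid (§2.2).

ii) We prove that it is consistent for $\delta$ and has no floor, for every model and under three designs. Under SRS it also gives a finite-sample lower confidence bound (§3.1).

iii) We prove that a single radius gives a nearly parametric rate for subanalytic models and adapts to every degree of smoothness. We also prove the corresponding lower bounds under SRS (§3.2).

iv) We determine, under SRS, how the floor decays with the radius, and show that no rule confined to a window of that radius comes close (§3.3).

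Several ingredients are borrowed. Transport with a bounded displacement goes back to Strassen (1965), and Bhagoji et al. (2019) and Pydi and Jog (2020) use it to compute adversarial classification risks. The matching estimates are those of Ajtai et al. (1984), Shor (1986) and Leighton and Shor (1989). Ding and Wirth (2023) obtain an exponent $4/3$ for the random-field Ising model from related estimates. One-sided inference on density functionals is due to Donoho (1988), and Michel et al. (2020) bound total variation from below with classifiers.

The two rate exponents are also familiar for independent samples. They occur in classification with regular boundaries (Mammen and Tsybakov, 1999; Scott and Nowak, 2006) and in the estimation of $L_1$ norms (Lepski et al., 1999), with methods that select a complexity or a bandwidth. What is new here is that counting holes, with no such selection and no sample splitting, attains both up to logarithms, vanishes under independence, and keeps these properties under dependent designs.

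Section 2 defines the statistic, Section 3 states the results and Section 4 discusses them. All proofs are in Supplementary Material A.

## 2. Methods

### 2.1 Notation and sampling designs

The inputs are on the probability scale, so $\mathbf X$ is uniform on $[0,1]^k$, and $Y=f(\mathbf X)$ for a Borel function $f$. Fix an input $i$. With $F$ the distribution function of $Y$ and $U$ an independent uniform variable, put
$$V=F(Y-)+U\{F(Y)-F(Y-)\}.$$
Then $V$ is uniform. Let $C$ be the law of $(X_i,V)$, viewed as a measure on the unit square, and let $\Pi$ be Lebesgue measure. Let $c$ be the density of the absolutely continuous part of $C$. Since $V$ is a randomisation of $Y$ that determines $Y$, Borgonovo's measure is
$$\delta=\sup_A\{\Pi(A)-C(A)\}=\iint(1-c)_+\,\mathrm d\Pi, \tag{1}$$
where $A$ ranges over Borel sets. A set that attains the supremum is called *optimal*.

The sample is $(\mathbf x^{(p)},y_p)$, $p=1,\dots,N$, and $R_p$ is the rank of $y_p$, with ties broken at random. We consider three designs, each with an exponent $b$.

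| Design | $b$ |
|---|---|
| SRS | $3/4$ |
| Latin hypercube sample (LHS), uniform within cells | $2$ |
| $(t,m,k)$-net in base 2, $N=2^m$, with the nested uniform scrambling of Owen (1995) | $4k+2$ |

The first $2^m$ Sobol' points form such a net, with $t$ bounded in terms of $k$.

### 2.2 The transport fill

Place the points $\big(x_i^{(p)},(R_p-1)/N\big)$ on the $s\times s$ grid with $s=\lceil\sqrt N\rceil$. A coordinate $u$ has index $\max\{1,\lceil su\rceil\}$. Let $n_e$ be the count of cell $e$. Two cells are *within range $r$* if their row indices differ by at most $r$ and so do their column indices.

**Algorithm 1** (transport ersatz with integer radius $r\ge0$).

1. Give each cell $e$ a supply $n_e/N$ and a demand $1/s^2$.
2. Send as much supply as possible to cells within range $r$, without exceeding any demand.
3. Return the unmet demand $\hat S_r$.

For $r=0$ this is the share of empty cells, the unfilled statistic of Lo Piano et al. (2026). For $N=s^2$ the problem is a bipartite matching: $\hat S_r$ is the smallest share of empty cells that can be reached by moving each point at most $r$ cells.

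A point may leave its cell and be replaced by another. With $r=1$, a row of counts $(2,1,1,0)$ can be turned into $(1,1,1,1)$, whereas $(4,0,0,0)$ keeps two holes. Surplus can therefore travel far through occupied regions, but it cannot penetrate far into an empty one.

The max-flow min-cut theorem gives
$$\hat S_r=\max_{\mathcal E}\Big\{\frac{|\mathcal E|}{s^2}-\frac{n(\mathcal E^{+r})}{N}\Big\}. \tag{2}$$
Here $\mathcal E$ ranges over sets of cells and $n(\mathcal E^{+r})$ counts the points within range $r$ of $\mathcal E$. A maximising set shows where the scatterplot lacks points. The network has $O(N(r+1)^2)$ arcs, and $\hat S_r$ is non-increasing in $r$.

### 2.3 The cost of a finite resolution

Distances in the square are taken in the maximum norm. Let $\partial_\varepsilon A$ be the set of points of $A$ at distance at most $\varepsilon$ from $[0,1]^2\setminus A$. Define
$$\Delta(\varepsilon)=\inf_A\Big[\delta-\{\Pi(A)-C(A)\}+\Pi(\partial_\varepsilon A)\Big]. \tag{3}$$
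This quantity is small when some nearly optimal set has a short boundary. Its definition requires no regularity of $c$.

## 3. Results

### 3.1 What the transport ersatz estimates

**Theorem 1 (error bound).** *For each design there is a constant $K$ with the following property. Let $N\ge3$, $r\ge K(\log N)^b$ and $\varepsilon=3r/\sqrt N$. For every model, with probability at least $1-K/N^2$,*
$$\delta-\Delta(\varepsilon)-\varepsilon\ \le\ \hat S_r\ \le\ \delta+\varepsilon .$$
*If $X_i$ and $Y$ are independent, then $\hat S_r=0$ with probability at least $1-K/N^2$. The constant is universal for SRS, depends on $k$ for LHS, and depends on $k$ and $t$ for nets.*

In particular, $\mathbb E|\hat S_r-\delta|\le\Delta(\varepsilon)+\varepsilon+K/N^2$. A maximin design chosen among a fixed number of Latin hypercubes is covered by a union bound.

Under SRS the upper bound has an exact form that involves no unknown constant.

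**Proposition 1 (lower confidence bound).** *Under SRS, for every model, $N$ and $r$, there are variables $\hat S^0_r$ and $B$ such that*
$$\hat S_r\le\hat S_r^0+B/N .$$
*Here $B\sim\mathrm{Bin}(N,\delta)$, and $\hat S_r^0$ has the law of the statistic under independence, which depends only on $N$ and $r$. If $q$ is the $1-\alpha/2$ quantile of that law, then with probability at least $1-\alpha$,*
$$\delta\ \ge\ \hat S_r-q-\sqrt{\log(2/\alpha)/(2N)} . \tag{4}$$

The radius can thus be set by simulation, as the smallest one for which $q=0$. For fixed $\alpha$ and large $N$, this radius is no larger than the smallest one allowed in Theorem 1. Since $\hat S_r$ is non-increasing in $r$, the right side of (4) then approaches $\delta$ at the rates given below.

### 3.2 Convergence with sample size

A *monotone arc* is a continuous path in the square along which each coordinate is monotone. Points and axis-parallel segments are included.

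The *globally subanalytic* functions include all finite compositions of arithmetic operations, rational powers, absolute values, maxima, minima, branches on inequalities, and analytic functions restricted to compact boxes in their domains. Uniform, triangular and truncated normal densities are examples.

Let $\mathcal H(\beta,L)$ be the set of absolutely continuous copulas for which $c-1$ has $\beta$-Hölder norm at most $L$.

**Theorem 2 (consistency and rates).** *Let $0<\varepsilon\le1$.*

*(a) For every model, $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$.*

*(b) If the boundary of some optimal set, relative to the square, is covered by $J$ monotone arcs, then $\Delta(\varepsilon)\le8J\varepsilon$. Such a finite $J$ exists if the inputs have globally subanalytic densities and the model is a globally subanalytic function of them. Over polynomial models of degree at most $D$ in $k$ uniform inputs, $J$ is bounded in terms of $D$ and $k$.*

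*(c) Partition the unit square into finitely many axis-parallel squares $Q$. Let $g$ be a polynomial of degree at most $D_Q$ on each $Q$, and put $M=\sum_Q(D_Q+1)^2$. Then, for a universal $K$,*
$$\Delta(\varepsilon)\le\|C-g\Pi\|+K\varepsilon\sqrt M,$$
*where $\|\cdot\|$ is the total mass of the absolute value of a signed measure.*

*(d) If $C\in\mathcal H(\beta,L)$, then $\Delta(\varepsilon)\le K_{\beta,L}\,\varepsilon^{\beta/(\beta+1)}$.*

Take $r=\lceil K(\log N)^b\rceil$ as in Theorem 1. By (a) and the Borel–Cantelli lemma, $\hat S_r\to\delta$ almost surely for every model under all three designs. Cases (b) and (d) give, respectively,
$$\mathbb E|\hat S_r-\delta|=O\Big(\frac{(\log N)^b}{\sqrt N}\Big),\qquad \mathbb E|\hat S_r-\delta|=O\Big(\Big\{\frac{(\log N)^{2b}}{N}\Big\}^{\beta/(2\beta+2)}\Big). \tag{5}$$
Case (b) covers the Ishigami, Sobol' $G$, Bratley–Fox and Bratley et al. benchmarks.

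In (c), $M$ is the number of coefficients of $g$, up to a factor of two. The bound therefore has the form "approximation error plus $\sqrt{M/N}$", up to a logarithmic factor, for the best mesh and the best degrees, although no polynomial is ever fitted. The reason is that a plane curve of degree $D$ has about $D^2$ coefficients but, inside the square, length only $O(D)$.

**Theorem 3 (lower bounds).** *Under SRS, consider all estimators of $\delta$ computed from the pairs $(x_i^{(p)},y_p)$. For large $N$, the worst-case mean absolute error of any such estimator is*

*(a) at least $N^{-1/2}/K$ over the copulas of Theorem 2(b) with $J=2$, and already over those arising from piecewise linear models;*

*(b) at least $N^{-\beta/(2\beta+2)}/(K_{\beta,L}\log N)$ over $\mathcal H(\beta,L)$.*

### 3.3 The role of the radius

**Theorem 4 (the floor).** *There is a universal $K$ such that, under SRS and for $1\le r\le(\log N)^{3/4}/K$,*
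$$\exp(-Kr^{4/3})\ \le\ \mathbb E\hat S_r^0\ \le\ K\exp(-r^{4/3}/K).$$
*Consequently, under SRS, for every model and every fixed $r\ge1$,*
$$\delta\le\liminf_{N\to\infty}\mathbb E\hat S_r\le\limsup_{N\to\infty}\mathbb E\hat S_r\le\delta+K\exp(-r^{4/3}/K).$$

A radius of smaller order than $(\log N)^{3/4}$ thus leaves a bias $N^{-o(1)}$ under independence. The exponent $3/4$ in Theorem 1 cannot be lowered.

For comparison, take any rule that decides whether a cell stays empty from the counts within range $r$ of it. Let $h(\lambda)$ be the probability that the cell stays empty when these counts are independent Poisson variables with mean $\lambda$. For the Moore rule, $\iint h(c)\,\mathrm d\Pi$ is the limit found by Lo Piano et al. (2026).

**Proposition 2 (window rules).** *For every such rule with $r\ge1$, there is a copula with bounded density for which*
$$\Big|\iint h(c)\,\mathrm d\Pi-\delta\Big|\ge\frac1{36(2r+1)^2}.$$

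The advantage of the transport fill thus comes from coordinating short moves over long distances.

## 4. Discussion and conclusions

The holes of a scatterplot at one point per cell are enough to estimate $\delta$ itself. A vote cannot distinguish a cell emptied by chance from one emptied by a slightly lower density. Transport makes this distinction in aggregate, because holes due to chance are balanced by surplus points elsewhere.

Two consequences concern practice. First, an input that is independent of the output receives the score zero with probability tending to one, under Sobol' designs as well as under SRS. Second, in the setting of Theorem 2(b), two inputs are ranked as by $\delta$, with probability tending to one, once their values differ by a sufficiently large multiple of $(\log N)^b/\sqrt N$. The corresponding guarantee for the adjusted ersatz requires a gap of $0.19$.

The results have limits. We report no numerical experiments, and the constant of Theorem 1 is not explicit. The logarithmic exponent for nets is crude and grows with $k$, so that part of the theorem is informative only for very large samples. The confidence bound is one-sided and is proved for SRS only. Like every estimator of $\delta$, the statistic misses interactions that leave the input and the output independent.

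Two questions remain open: whether a bias correction gives a central limit theorem for subanalytic models, and whether the radius $(\log N)^{3/4}$ also suffices for scrambled nets.

## Supplementary Material A: proofs

Constants denoted by $K$ may change from line to line. Two measures of equal mass are *$\rho$-coupled* if they have a coupling supported on pairs at distance at most $\rho$.

### A.1 Published results used

Let $G_n$ be the empirical measure of $n\ge2$ independent uniform points in the unit square.

**(P1)** (Leighton and Shor, 1989; Talagrand, 2021, §4.7.) With probability at least $1-K\exp\{-(\log n)^{3/2}/K\}$, the measures $G_n$ and $\Pi$ are $K(\log n)^{3/4}n^{-1/2}$-coupled.

**(P2)** (Shor, 1986, in the dual form of the up-right matching bound.) We have $\mathbb E\sup_\Lambda|G_n(\Lambda)-\Pi(\Lambda)|\ge(\log n)^{3/4}/(K\sqrt n)$. The supremum is over lower sets, that is, sets closed under decreasing either coordinate.

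**(P3)** (Chatterjee, 2007, Proposition 1.1.) If $a_{pl}\in[0,1]$, $\pi$ is a uniform permutation and $Z=\sum_pa_{p\pi(p)}$, then
$$\Pr(|Z-\mathbb EZ|\ge u)\le2\exp\{-u^2/(4\mathbb EZ+2u)\}.$$
By Bernstein's inequality, the same bound holds for a sum of independent $[0,1]$-valued variables.

**(P4)** (Burkholder, 1988.) For Hilbert-space-valued martingale differences $d_j$ and $q\ge2$, each of $\|\sum d_j\|_q$ and $\|(\sum|d_j|^2)^{1/2}\|_q$ is at most $q-1$ times the other.

**(P5)** (Comte et al., 2000; van den Dries and Miller, 1994.) If the members of a globally subanalytic family of sets have finite volumes, then the volume, as a function of the parameter, is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We also use the monotonicity theorem and $C^2$ cell decomposition, with parameters, in this structure (van den Dries, 1998).

**(P6)** (Wongkew, 1993.) Take the zero set of a non-zero polynomial of degree $D$ in a square of side $h$. Its $\varepsilon$-neighbourhood has area at most $K(D\varepsilon h+D^2\varepsilon^2)$.

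**(P7)** (Lepski et al., 1999; Cai and Low, 2011, Lemma 1.) For even $D\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and $\int|\theta|\,\mathrm d(\nu_1-\nu_0)\ge1/(KD)$.

### A.2 Flows and couplings

Attach to each run an independent variable $\mathbf U_p$, uniform on $[0,1]^3$. Its first component defines $V_p$ and breaks ties, so that $V_p$ is non-decreasing in $R_p$. Let $C_N$ be the empirical measure of the points $(x_i^{(p)},V_p)$, and put
$$\eta=\max_p|V_p-(R_p-1)/N|,\qquad \varepsilon'=(r+1)/s+\eta .$$
The next lemma is deterministic and holds for arbitrary first coordinates.

**Lemma A.1.**

*(a) If $G'\le C_N$ and $\Pi'\le\Pi$ are $\rho$-coupled measures of mass $\mu$, and $\rho+\eta\le r/s$, then $\hat S_r\le1-\mu$.*

*(b) There are $\varepsilon'$-coupled measures $G'\le C_N$ and $\Pi'\le\Pi$ of mass $1-\hat S_r$.*

*(c) For every Borel set $A$, $\hat S_r\ge\Pi(A)-C_N(A)-\Pi(\partial_{\varepsilon'}A)$.*

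*(d) Changing the first coordinates of $B$ points changes $\hat S_r$ by at most $B/N$.*

*(e) If $C_N$ and $\Pi$ are $\rho$-coupled, then $\eta\le\rho$.*

*Proof.* (a) Replace each $V_p$ by $(R_p-1)/N$. Coupled points are then at distance at most $r/s$, so their cells are within range $r$. Summing the coupling over pairs of cells gives an admissible flow of value $\mu$.

(b) Take a maximum flow. Share the flow on each arc equally among the points of its source cell, and spread it uniformly over its target cell. Points of cells within range $r$ are at distance at most $(r+1)/s$. Restoring the $V_p$ adds at most $\eta$.

(c) In the coupling of (b), all mass that arrives in $A^-=A\setminus\partial_{\varepsilon'}A$ comes from $A$. Hence $\Pi(A^-)\le\Pi'(A^-)+\hat S_r\le C_N(A)+\hat S_r$.

(d) This follows from (2).

(e) Let $R_p=j$. Mass at least $j/N$ lies at height at most $V_p$, so $j/N\le V_p+\rho$. Mass at least $1-(j-1)/N$ lies at height at least $V_p$, so $V_p-\rho\le(j-1)/N$. ∎

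**Lemma A.2.** *There is a Borel function $X'$ of $(\mathbf X,\mathbf U)$ such that $(X',V)$ has law $\Pi$ and $X'=X_i$ outside an event of probability $\delta$.*

*Proof.* Let $\mathcal Z$ be a $\Pi$-null set that carries the singular part of $C$. If $(X_i,V)\notin\mathcal Z$, keep $X_i$ with probability $\min\{1,1/c(X_i,V)\}$. In all other cases redraw it from the density proportional to $(1-c(\cdot,V))_+$. The last two components of $\mathbf U$ supply the randomness.

The kept pairs have density $\min(c,1)$. Since $V$ is uniform, on the redrawing event it has density $\int(1-c(u,v))_+\,\mathrm du$. The redrawn pairs therefore have density $(1-c)_+$, whose mass is $\delta$. The two densities add up to one. ∎

Apply this construction to each run. Let $B$ be the number of redrawn points and $G$ the empirical measure of the $(X_p',V_p)$. Let $\hat S_r'$ be the statistic computed from the $X_p'$ and the original ranks. The outputs have not changed, so Lemma A.1(d) gives, for every design,
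$$\hat S_r\le\hat S'_r+B/N. \tag{6}$$

**Proof of Proposition 1.** Under SRS the pairs $(X_p',V_p)$ are independent and uniform. Thus $\hat S'_r$ has the law of the statistic under independence, and $B\sim\mathrm{Bin}(N,\delta)$. Inequality (4) follows from (6), Hoeffding's inequality and a union bound. ∎

### A.3 Concentration under dependent designs

**Lemma A.3.** *Let $g:[0,1]^{k+3}\to[0,1]$ be Borel with integral $\mu$, and let $N\ge3$. Put $a=1$ for LHS and $a=4k+1$ for nets. With probability at least $1-2N^{-3}$,*
$$\Big|\sum_pg(\mathbf x^{(p)},\mathbf U_p)-N\mu\Big|\le K(\log N)^a\big(\sqrt{N\mu}+1\big).$$

*Proof.* Taking $u=2\sqrt{x\,\mathbb EZ}+2x$ in (P3) shows that
$$|\sqrt Z-\sqrt{\mathbb EZ}|\le3\sqrt x\quad\text{with probability at least }1-2e^{-x}. \tag{7}$$

*Latin hypercubes.* Let $Z_j$ be the conditional mean of the sum given the first $j$ of the $k$ permutations, and let $Z_{k+1}$ be the sum itself. Given the first $j-1$ permutations, $Z_j$ is a permutation sum as in (P3), with mean $Z_{j-1}$. Given all of them, $Z_{k+1}$ is a sum of independent variables with mean $Z_k$. Apply (7) to each step with $x=3\log N+\log(k+1)$. Since $Z_0=N\mu$, we obtain $|\sqrt{Z_{k+1}}-\sqrt{N\mu}|\le3(k+1)\sqrt x$, which gives the claim.

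*Nets.* For $g$ defined on $[0,1]^k$, write $\Sigma g=\sum_pg(\mathbf x^{(p)})$ and
$$[g]_q=\max\{N^{1/2}\|g\|_2,\ N^{1/q}\|g\|_q\}.$$
Put $\Gamma=2^{(t+k)/2}$. We first show that, for $q=2,4,8,\dots$,
$$\Big\|\Sigma g-N\!\int\! g\Big\|_q\le2\Gamma^2q^{4k}[g]_q. \tag{8}$$
Each sample point is uniform, so by density in $L^q$ we may assume that $g$ is a dyadic step function.

Let $E_l$ average over dyadic intervals of length $2^{-l}$, with $E_{-1}=0$. For $\mathbf l\in\mathbb N_0^k$, let $P_{\mathbf l}$ be the tensor product of the operators $E_{l_j}-E_{l_j-1}$, and let $|\mathbf l|=\sum_jl_j$. Then $g=\sum_{\mathbf l}P_{\mathbf l}g$ is a finite sum. Scrambling preserves the net property, so $\Sigma P_{\mathbf l}g=0$ for $0<|\mathbf l|\le m-t$.

Scrambling adds to digit $l$ of coordinate $j$ an independent fair bit $\xi_{j,w}$, where $w$ is the word formed by the preceding $l-1$ unscrambled digits. For $|\mathbf l|>m-t$, group the points by their words $\mathbf w=(w_1,\dots,w_k)$ of lengths $l_j-1$, using a symbol $*$ when $l_j=0$. Let $d_{\mathbf w}$ be the sum of $P_{\mathbf l}g$ over the group. Then
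$$\Sigma g-N\!\int\! g=\sum_{\mathbf w}d_{\mathbf w}.$$
Each group lies in a dyadic box of volume less than $2^{k+t-m}$, so it has at most $\Gamma^2$ points.

Among the bits of coordinate $j$, $d_{\mathbf w}$ depends only on those indexed by prefixes of $w_j$, and it changes sign when $\xi_{j,w_j}$ is flipped. If $w_j=*$, it depends on none of them. Order the words by length, with $*$ first. With the bits of the other coordinates fixed, the $d_{\mathbf w}$ are then martingale differences in the index $w_j$. Apply (P4) once for each coordinate, treating the indices already processed as Hilbert space coordinates. By the Cauchy–Schwarz inequality within groups,
$$\Big\|\Sigma g-N\!\int\! g\Big\|_q\le q^k\Big\|\sum_{\mathbf w}d_{\mathbf w}^2\Big\|_{q/2}^{1/2}\le\Gamma q^k\|\Sigma g^*\|_{q/2}^{1/2},\qquad g^*=\sum_{\mathbf l}(P_{\mathbf l}g)^2. \tag{9}$$
Since $\int g^*=\|g\|_2^2$, this proves (8) for $q=2$.

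Now let $q\ge4$. The other half of (P4), applied once per coordinate, gives $\|g^*\|_{u/2}\le u^{2k}\|g\|_u^2$ for $u\ge2$. Interpolation for the measure $N\,\mathrm d\mathbf x$ gives $N^{1/4}\|g\|_4\le[g]_q$. Hence $[g^*]_{q/2}\le q^{2k}[g]_q^2$. By the induction hypothesis applied to $g^*$,
$$\|\Sigma g^*\|_{q/2}\le\{1+2\Gamma^2(q/2)^{4k}q^{2k}\}[g]_q^2\le4\Gamma^2q^{6k}[g]_q^2 .$$
Substituting in (9) proves (8).

Return to the function $g$ of the lemma, and let $\bar g$ be its average over $\mathbf U$. Choose a power of two $q\in[3\log N,6\log N]$. Then $[\bar g]_q\le\sqrt{N\mu}+2$. By (8) and Markov's inequality, with probability at least $1-N^{-3}$,
$$|\Sigma\bar g-N\mu|\le K(\log N)^{4k}(\sqrt{N\mu}+1).$$
On this event $\sqrt{\Sigma\bar g}\le K\{\sqrt{N\mu}+(\log N)^{4k}\}$. Given the design, the full sum has independent terms and mean $\Sigma\bar g$. An application of (7) with $x=3\log N+\log2$ completes the proof. ∎

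The next lemma follows the construction of Ajtai et al. (1984). Halve the square repeatedly, alternating between the two directions. Call the resulting rectangles of area $2^{-l}$ the rectangles of level $l$.

**Lemma A.4.** *Let $G$ be a probability measure on the square and let $\tau>0$. Suppose that $|G(Q)-\Pi(Q)|\le\tau\sqrt{\Pi(Q)}$ for all such rectangles of area at least $\tau^2$. Then $G$ and $\Pi$ are $K\tau\log(2+1/\tau)$-coupled.*

*Proof.* We may assume $\tau\le1/100$. Put $e_l=\tau2^{l/2}$, and let $l^*$ be the last level with $e_l\le1/100$.

Define rectangles $T(Q)$ recursively, starting from the whole square. Split $T(Q)$ in the same direction as $Q$, in proportion to the $G$-masses of the two children of $Q$. Then $\Pi(T(Q))=G(Q)$, and the $T(Q)$ of each level tile the square.

At level $l\le l^*$, each splitting proportion $\theta$ satisfies $|\log(2\theta)|\le3e_l$. Also $\sum_{j\le l}3e_j\le11e_l$. Each side of $T(Q)$ therefore equals the corresponding side of $Q$ times a factor within $12e_l$ of one. The sides of $Q$ are at most $\sqrt2\,2^{-l/2}$, so the two lengths differ by at most $17\tau$.

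The lower left corner of a child is that of its parent, possibly shifted by a side of its sibling. Hence the corners of $Q$ and $T(Q)$ differ by at most $17\tau l$. At level $l^*$ both rectangles have diameter at most $K\tau$. Coupling $G$ on $Q$ with $\Pi$ on $T(Q)$, for each $Q$ of this level, proves the lemma. ∎

### A.4 Proof of Theorem 1

We claim that, with probability at least $1-K/N^2$, the measure $G$ of §A.2 is $\rho$-coupled with $\Pi$, where $\rho=K(\log N)^b/\sqrt N$.

Under SRS this is (P1). For the other designs, apply Lemma A.3 to the indicators of $(X',V)\in Q$, for the at most $2N$ rectangles $Q$ of area at least $1/N$. Each indicator has mean $\Pi(Q)$ by Lemma A.2. Lemma A.4 then applies with $\tau=K(\log N)^a/\sqrt N$, and $b=a+1$.

On this event $\eta\le\rho$, by Lemma A.1(e) applied to the modified sample. If the constant in the theorem is large enough, then $2\rho\le r/s$. Lemma A.1(a) gives $\hat S_r'=0$, and (6) gives $\hat S_r\le B/N$. If $\delta=0$, then $B=0$ almost surely, which proves the statement about independence.

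In general, choose a set $A$ within $r/\sqrt N$ of the infimum in (3). Use Hoeffding's inequality for SRS and Lemma A.3 for the other designs. Outside an event of probability $K/N^2$,
$$B/N\le\delta+r/\sqrt N,\qquad C_N(A)\le C(A)+r/\sqrt N .$$
The first inequality gives the upper bound. Moreover $\varepsilon'\le(r+1)/s+r/(2s)\le\varepsilon$, so Lemma A.1(c) gives $\hat S_r\ge\delta-\Delta(\varepsilon)-2r/\sqrt N$. ∎

### A.5 Proof of Theorem 2

Consider a monotone arc in a square of side $h$. Its $\varepsilon$-neighbourhood is swept by a square of side $2\varepsilon$ that moves at most $h$ in each direction. Hence
$$\text{area of the neighbourhood}\le4\varepsilon h+4\varepsilon^2. \tag{10}$$
Also, $\partial_\varepsilon A$ lies within distance $\varepsilon$ of the relative boundary of $A$.

**(a)** Finite unions of rectangles form an algebra that generates the Borel sets. They therefore approximate every Borel set in the measure $\Pi+C$, and they approach the supremum in (1). For each of them $\Pi(\partial_\varepsilon A)\to0$ by (10).

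**(b)** The bound $8J\varepsilon$ follows from (10).

Let $\mathbf Z$ be the vector of inputs in their natural units, with globally subanalytic density. The probability $\Pr(Z_i\le z,\,Y\le y)$ is the volume under the graph of this density, over a globally subanalytic set depending on $(z,y)$. By (P5) it is a definable function. Taking limits and generalised inverses, and interpolating linearly across atoms, preserve definability. Hence $(u,v)\mapsto C([0,u]\times[0,v])$ is definable.

Let $O$ be the set of interior points near which this function is $C^2$. It is definable and open, and by cell decomposition its complement is $\Pi$-null. On $O$, the measure $C$ has a density $c$ equal to the mixed second derivative. Therefore
$$A=\{z\in O:c(z)<1\}$$
is a definable optimal set. Its boundary has dimension at most one. By cell decomposition and the monotonicity theorem, it is covered by finitely many monotone arcs.

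For polynomial models of degree at most $D$, treat the coefficients as parameters. The sets $A$ then form one definable family, and the number of arcs is uniformly bounded.

**(c)** Let $A=\{g<1\}$, and let $A^*$ be optimal for $C$. The set $A$ maximises $\Pi-g\Pi$, so
$$(\Pi-C)(A^*)-(\Pi-C)(A)\le|C-g\Pi|(A\triangle A^*)\le\|C-g\Pi\| .$$
Take a square $Q$ of side $h_Q$. If $g\equiv1$ on $Q$, then $A\cap Q$ is empty. Otherwise, each point of $\partial_\varepsilon A\cap Q$ lies within $\varepsilon$ of the sides of $Q$ or of the zero set of $g-1$ in $Q$. By (P6),
$$\Pi(\partial_\varepsilon A\cap Q)\le\min\big\{h_Q^2,\ K(D_Q+1)\varepsilon h_Q+KD_Q^2\varepsilon^2\big\}\le K(D_Q+1)\varepsilon h_Q .$$
The last step uses the second entry of the minimum if $D_Q\varepsilon\le h_Q$, and the first otherwise. Since $\sum_Qh_Q^2=1$, the Cauchy–Schwarz inequality gives $\Pi(\partial_\varepsilon A)\le K\varepsilon\sqrt M$.

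**(d)** On an $m\times m$ grid, let $g$ be the Taylor polynomial of $c$ of degree $\lceil\beta\rceil-1$ in each square. Part (c) gives $\Delta(\varepsilon)\le K_{\beta,L}(m^{-\beta}+\varepsilon m)$. Take $m=\lceil\varepsilon^{-1/(\beta+1)}\rceil$. ∎

### A.6 Proof of Theorem 3

Every copula with a density arises from a model with two inputs: let $Y$ be the conditional quantile of $V$ given $X_1$, at level $X_2$.

**(a)** For $0\le\gamma<1$, let $C^\gamma$ have density $1+\gamma$ on two opposite quadrants of the square and $1-\gamma$ on the other two. Its model is piecewise linear, it satisfies Theorem 2(b) with $J=2$, and $\delta=\gamma/2$. For $\gamma=N^{-1/2}$, the total-variation distance between samples of size $N$ from $C^\gamma$ and from $C^0$ is at most
$$\tfrac12\{(1+\gamma^2)^N-1\}^{1/2}<0.66 .$$
Le Cam's two-point inequality gives the claim.

**(b)** We use the moment-matching method of Lepski et al. (1999). Fix a smooth non-zero $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Let $\Psi_Q$ be $\psi(u)\psi(v)$ rescaled to the square $Q$ of an $m\times m$ grid. Put
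$$c_\theta=1+\gamma\sum_Q\theta_Q\Psi_Q,\qquad|\theta_Q|\le1,\qquad m=\lceil N^{1/(2\beta+2)}\rceil,\qquad\gamma=\gamma_0m^{-\beta}.$$
For a small constant $\gamma_0\le1/2$, these are densities of copulas in $\mathcal H(\beta,L)$. We have $N\gamma^2/m^2\le1$ and
$$\delta(\theta)=\tfrac12\gamma\|\psi\|_1^2\,m^{-2}\sum_Q|\theta_Q| .$$

Let $D=2\lceil\log N\rceil$, and draw the $\theta_Q$ independently from $\nu_0$ or from $\nu_1$ of (P7). The two prior means of $\delta$ differ by at least $\gamma/(KD)$. The prior standard deviations are at most $\gamma/m=o(\gamma/D)$.

The allocation of the points to the squares has the same law for all $\theta$. Given this allocation, the data in different squares are independent under each prior. In a square with $n$ points $z_1,\dots,z_n$, the two mixture densities with respect to the uniform law differ by
$$\sum_{I\subset\{1,\dots,n\},\ |I|>D}\gamma^{|I|}\int\theta^{|I|}\,\mathrm d(\nu_1-\nu_0)\prod_{l\in I}\Psi_Q(z_l).$$
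These terms are orthogonal. The total-variation distance within the square is therefore at most $\{\sum_{j>D}\binom nj\gamma^{2j}\}^{1/2}$.

Since $n\sim\mathrm{Bin}(N,m^{-2})$, we have $\mathbb E\binom nj\gamma^{2j}\le1/j!$. The distance between the two mixtures of full samples is thus at most $m^2/\sqrt{D!}$, which tends to zero. An estimator with worst-case error below a small multiple of $\gamma/D$ would distinguish the two mixtures with probability at least $3/4$ under each. This is impossible for large $N$. ∎

### A.7 Proofs of Theorem 4 and Proposition 2

Assume first that $X_i$ and $Y$ are independent, so that $C_N$ is the empirical measure of $N$ independent uniform points. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\Pr(\eta>x+1/N)\le2e^{-2Nx^2}. \tag{11}$$
Given $1\le n_0\le N$, divide the square into $m^2$ equal blocks $Q$, with $m=\lfloor\sqrt{N/n_0}\rfloor$. The expected count of a block is $n=N/m^2\in[n_0,4n_0]$. Its actual count $n_Q$ has variance at most $n$. Given $n_Q$, its points are independent and uniform in $Q$.

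*Upper bound.* We may assume that $r$ exceeds any fixed constant. Take $n_0=\exp(r^{4/3}/K_1)$, with $K_1$ to be chosen.

Call a block *good* if $n/2\le n_Q\le2n$ and the empirical distribution of its points is $\rho$-coupled with the uniform distribution on $Q$, where $\rho=K(\log n)^{3/4}/\sqrt N$. By Chebyshev's inequality and (P1), a block fails to be good with probability at most $K/n$. Choose $K_1$ so large that $\rho\le r/(2s)$.

In each good block, scale the coupling to mass $\min(n_Q,n)/N$. The resulting measures are dominated by $C_N$ and by $\Pi$, and their expected missing mass is at most $n^{-1/2}+K/n$. By Lemma A.1(a) and (11),
$$\mathbb E\hat S_r^0\le Kn^{-1/2}+\Pr\{\eta>r/(2s)\}\le K\exp(-r^{4/3}/K).$$

*Lower bound.* Take $n_0=\exp(K_2r^{4/3})$, with $K_2$ to be chosen. This is at most $N$ in the stated range of $r$, once the constant of the theorem is large enough. Let
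$$W_Q=\sup_\Lambda|C_N(\Lambda)-\Pi(\Lambda)|,$$
where $\Lambda$ ranges over the lower sets of $Q$.

Let $G'$ and $\Pi'$ be as in Lemma A.1(b). If exactly one end of a coupled pair lies in $\Lambda$, then its $\Pi'$-end is within $\varepsilon'$ of the boundary of $\Lambda$. This boundary is covered by five monotone arcs in a square of side $1/m$. By (10),
$$W_Q\le(C_N-G')(Q)+(\Pi-\Pi')(Q)+K(\varepsilon'/m+\varepsilon'^2).$$
By (11), $\mathbb E\varepsilon'^2\le Kr^2/N$. Summing over the blocks gives
$$\sum_Q\mathbb EW_Q\le2\,\mathbb E\hat S_r^0+Kr/\sqrt n+Kr^2/n .$$

For $n\ge8$ we have $n_Q\ge n/2$ with probability at least $1/2$. Apply (P2) given $n_Q$, and subtract the error $|n_Q-n|/N$ due to the total mass of the block. This gives
$$\sum_Q\mathbb EW_Q\ge\{(\log n)^{3/4}/K-1\}/\sqrt n .$$
For $K_2$ large, the last two displays yield $2\,\mathbb E\hat S_r^0\ge n^{-1/2}$. This proves the lower bound.

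*Fixed radius.* For an arbitrary model, Proposition 1 gives $\mathbb E\hat S_r\le\delta+\mathbb E\hat S_r^0$. The $V_p$ are independent and uniform, so (11) still holds and $\varepsilon'\to0$ in probability. Lemma A.1(c) then gives $\liminf\mathbb E\hat S_r\ge\Pi(A)-C(A)$ for every finite union $A$ of rectangles. Such sets approach the supremum in (1). ∎

**Proof of Proposition 2.** Let $\gamma=1/(2r+1)$, so that the window has $\gamma^{-2}$ cells. Consider the likelihood ratio of independent Poisson counts with mean $1\pm\gamma$ against mean $1$. Its second moment is $\exp(\gamma^{-2}\gamma^2)=e$. By the Cauchy–Schwarz inequality, $h(1\pm\gamma)\le\sqrt{e\,h(1)}$.

Let $\omega\le1$ be the larger of the errors at the copulas $C^0$ and $C^\gamma$ of §A.6. The first copula gives $h(1)\le\omega$. The second gives
$$\gamma/2\le\omega+\sqrt{e\omega}\le3\sqrt\omega .$$
Hence $\omega\ge\gamma^2/36$. ∎
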